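# Minimax Online Monitoring via Representation Learning: A Square-Root Law for Discrete I.I.D. Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Online monitoring methods select $M$ of $N$ units in each of $T$ trials, and often share information by assuming that the units' $p$-dimensional coefficient vectors have rank at most $K$. We determine how much this assumption is worth when the reward noise is Gaussian, the features are i.i.d. across trials, and each unit's feature vector takes at most $L$ values. The features of different units may be arbitrarily dependent, and no incoherence, eigenvalue or gap condition is imposed. For $K\le p\le L\le N/M$, $M\le N/8$ and $T\ge MNL^4$, the minimax regret is

$$\sqrt{MNT\cdot\min\{p,\ K+K\sqrt{p/M}\}}$$

up to logarithmic factors and a factor $e^{O(\sqrt{\log K})}$. In this range, with fixed rank and capacity, representation learning reduces the effective dimension per unit from $p$ to $\sqrt p$ and no further. The upper bound uses tensor powers of noisy residuals to locate the errors of a low-rank fit. The lower bound uses progression-free sets and holds for one-hot features. Our algorithm is centralized and is not computationally efficient.

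## I. Introduction

A clinic can examine only a few of its patients on a given day, and it must choose them from routinely recorded covariates. Collaborative monitoring methods [1], [2], [3] address this problem by expressing each unit's reward model as a combination of $K$ representative models. The population then has about $K(N+p)$ parameters instead of $Np$. The FCOM algorithm [1] is motivated by the resulting prospect of replacing $p$ by $K$ in the regret.

It has remained unclear whether this replacement is possible under a global capacity constraint. Consider $M=1$ and $p\le N$. Ignoring the shared representation gives regret $\tilde O(\sqrt{NpT})$ [4]. A reduction to low-rank regression gives $\tilde O(\sqrt{NT\cdot K(N+p)})$ [5], which is no better. Parameter counting suggests $\sqrt{NKT}$. The difficulty is that a low-rank fit can be accurate on average and still be wrong about the few units that matter, which are different in each trial.

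We show that, for discrete i.i.d. features, the answer lies between these rates. Our method has three phases. It fits a low-rank model, constructs a family of sets of which one contains all large errors of the fit, and selects one of these sets by sampling. Predictions outside the selected set are then used to accept and discard units.

Our contributions are as follows. All assume Gaussian noise and i.i.d. trials with at most $L$ feature values per unit.

- We give an algorithm with regret $\tilde O(\sqrt{MT\min\{\Gamma,Np\}}+MNL^2)$, where $\Gamma=K(N+p)+K\sqrt{Np(N/M+L)}$ (Theorem 1).
- We prove a lower bound that matches it up to logarithms and $e^{O(\sqrt{\log K})}$ when $K\le p\le L\le N/M$, $M\le N/8$ and $T\ge MNL^4$ (Theorem 2 and Corollary 1).
- In that range and up to those factors, we identify two thresholds. Low rank gives no benefit when $M\le K^2/p$. The representation is learned at no extra cost when $M\ge p$.

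## II. Related work

### A. Online monitoring

Selective sensing [3] allocates monitoring resources using a shared representation. CL-UCB [2] adds optimistic exploration, and FCOM [1] adds federated estimation, quoting a rate of $O(NK\sqrt T\ln T)$. The analysis in [1] assumes a positive definite Hessian at the true parameters and gives no lower bound. It allows general time-varying features and keeps raw data at the units, which our upper bound does not. Our lower bound applies to federated algorithms as well.

### B. Low-rank bandits

In multi-task representation learning [6], [7], each task chooses its own actions, so tasks do not compete for one capacity. For unstructured families of representations, Tirinzoni et al. [8] show that the worst-case cost can be that of an unstructured contextual bandit.

The closest upper bounds concern a reward table whose arms all share one random context. Lee et al. [9] and Lu and Zhang [10] treat tables with few distinct rows. Jedra et al. [11] obtain, in our notation, $\tilde O(K^{5/4}(N+p)^{3/4}\sqrt T)$ efficiently for incoherent, well-conditioned tables. Our units have their own features, and the lower bound depends on this.

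### C. Sources of the techniques

Containers indexed by short fingerprints come from extremal combinatorics [12]. Jin [13] uses a related enumeration of short repair sequences for linear bandits with adaptive action sets. Trading mistakes against abstentions was studied in [14]. Our dimension count is in the spirit of zero-pattern bounds [15], and our tensor estimator is related to low-degree polynomial tests [16].

We also use Occam's razor [17], layered elimination [4], successive acceptance and rejection [18], and grouping by frequency [9]. The lower bound combines Behrend's sets [19] with the induced matchings of Ruzsa and Szemerédi [20], much as progression-free sets are used in fast matrix multiplication [21]. Its testing argument follows [22].

## III. Method

### A. Problem Statement

In trial $t$ the server observes a *context* $X_t=(x_{1t},\dots,x_{Nt})$ with $x_{it}\in\mathbb R^p$. It selects a set $\mathscr A_t$ of $M$ units and observes

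$$y_{it}=x_{it}^T\beta_i+\epsilon_{it}\qquad(i\in\mathscr A_t).$$

The noises are independent $N(0,1)$ variables. The coefficients are $\beta_i=Qc_i$, with unknown $Q\in\mathbb R^{p\times K}$, $c_i\in\mathbb R^K$ and $K\le p$.

The contexts are i.i.d. from an unknown joint law, under which each $x_{it}$ takes at most $L$ values. These values may differ between units and may be arbitrarily rare. We assume $\|x_{it}\|_2\le1$, $\|\beta_i\|_2\le\sqrt p$ and $|x_{it}^T\beta_i|\le1$. This includes every rank-$K$ table with entries in $[-1,1]$ and one-hot features. The server knows $N,M,K,p,L,T$. Its regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{|\mathscr A|=M}\sum_{i\in\mathscr A}x_{it}^T\beta_i-\sum_{i\in\mathscr A_t}x_{it}^T\beta_i\Big).$$

An *entry* is a pair $z=(i,x)$ in which $x$ is a possible feature vector of unit $i$. There are at most $NL$ entries, and we write $f(z)=x^T\beta_i$. Set

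$$\Gamma=K(N+p)+K\sqrt{Np(N/M+L)},\qquad k=\lceil K^2Np/\Gamma\rceil .$$

These choices give

$$k\le K\min\{N,p\},\qquad K^2Np/k\le\Gamma,\qquad Nk\le2M\Gamma,\qquad \Gamma^2\ge K^2NLp. \tag{1}$$

Let $\lambda=\ln(2NpLT)$ and $\ell=\lceil C_0\lambda\rceil$, where $C_0$ is a large absolute constant. The letters $c,C$ denote positive absolute constants independent of $C_0$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-a\lambda}$, where $a$ can be made as large as desired by increasing $C_0$. We use only polynomially many such events. If an object required by the algorithm does not exist, the algorithm makes an arbitrary choice.

### B. Container-Based Online Monitoring

The main subroutine, *screening*, takes a set $G$ of entries and an accuracy $\delta$. It predicts at least half of the entries and makes few errors.

Screening accesses data through *probes*. Fix a power of two $w\le1$ and a variance $\sigma^2\le1$ with $w\sigma^2\ge1/T$. Let $b\in[w,1]$ be a power of two.

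- An *entry probe* at rate $b$ keeps each entry of $G$ independently with probability $b$.
- A *unit probe* at rate $b$ keeps each unit, with all its entries in $G$, independently with probability $b$.

Either probe returns $f(z)$ plus independent $N(0,b\sigma^2)$ noise for each kept entry. A probe at rate 1 is *full*. Section III-B3 implements probes by monitoring decisions.

#### 1) Representation learning-based modeling

Let $\mathcal F$ consist of the functions $(i,x)\mapsto x^TQ'c_i'$ with $Q'^TQ'=I_K$ and $\|c_i'\|_2\le\sqrt p$. It contains $f$. For a set $J$ of units, $\|\cdot\|_J$ denotes the Euclidean norm over their observed entries.

**Lemma 1.** Suppose $f$ is observed on a fixed set of entries with independent $N(0,s)$ noise, where $1/T\le s\le1$. There is an estimator $\hat f\in\mathcal F$ such that, w.h.p., for all $J\subseteq[N]$,

$$\|\hat f-f\|_J^2\le\ell sK(|J|+p).$$

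#### 2) Screening algorithm

Throughout this subsection assume

$$\delta^2|G|\ge\ell^4\sigma^2\Gamma. \tag{2}$$

**Step-1 Regression.** Apply Lemma 1 to a full probe to obtain $\hat f$. Let $g=f-\hat f\in\mathbb R^G$. W.h.p. $\|g\|^2\le\ell\sigma^2\Gamma$.

**Step-2 Containers.** Let $\mathcal V\subseteq\mathbb R^G$ consist of all vectors $(x^TQ'c_i')_{(i,x)\in G}$ with $Q'\in\mathbb R^{p\times2K}$ and $c_i'\in\mathbb R^{2K}$. Thus $g\in\mathcal V$. Let $\mathcal H_j$ be the complex span of $\{v^{\otimes j}:v\in\mathcal V\}$, and let $\Pi_j$ be the orthogonal projection onto it.

Take a new full probe $y$, draw $\xi'\sim N(0,\sigma^2I)$, and form

$$u=\Pi_k\,(y-\hat f+\mathrm i\,\xi')^{\otimes k},\qquad \pi(\omega)=\frac{|u(\omega)|^2}{\|u\|^2}\quad(\omega\in G^k).$$

The imaginary noise makes $u$ an unbiased estimator of $g^{\otimes k}$, and the projection removes most of its variance. For each prefix $\omega_{<j}=(\omega_1,\dots,\omega_{j-1})$ with $j\le k$, define

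$$B(\omega_{<j})=\{z\in G:\ \pi(\omega_j=z\mid\omega_{<j})\ge2\ell^2/|G|\}.$$

This set is taken to be empty if the prefix has probability zero. Repeat the construction with $\ell^2$ independent probes. A *container* is a union of $\ell^2$ such sets, one from each probe. Let $\mathcal B$ be the family of containers.

**Lemma 2.** Every container has at most $|G|/2$ entries, and $\ln|\mathcal B|\le\ell^3k$. If (2) holds and $\|g\|^2\le\ell\sigma^2\Gamma$, then w.h.p. some container includes every $z$ with $|g(z)|\ge\delta$.

**Step-3 Validation.** There are two cases.

*Case A: $\ell w\sigma^2\le\delta^2$.* Take an entry probe $y$ at the largest admissible rate $b\le\delta^2/(\ell\sigma^2)$. Flag the kept entries with $|y(z)-\hat f(z)|\ge2\delta$. Choose any $B\in\mathcal B$ containing all flagged entries.

*Case B: $\ell w\sigma^2>\delta^2$.* Put $\tau=\ell K\sigma^2/\delta^2$. For each admissible $b$, take a unit probe. Let $U_b$ be its set of kept units and $\hat f_b$ its estimator from Lemma 1. A kept entry is *$b$-flagged* if $|\hat f_b(z)-\hat f(z)|\ge2\delta$. Choose any $B\in\mathcal B$ such that, for all $b$ and all $J\subseteq U_b$, the units in $J$ have at most $b\tau(|J|+p)$ $b$-flagged entries outside $B$.

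In both cases, return $\hat f$ and $G^+=G\setminus B$. Call an entry *wrong* if $|g(z)|>3\delta$.

**Proposition 1.** Under (2), screening uses at most $2\ell^2$ probes and returns $|G^+|\ge|G|/2$. W.h.p. the number of wrong entries in $G^+$ is at most

$$\ell^6\,\frac{\sigma^2}{\delta^2}\,(w\Gamma+k).$$

Regression alone would give $K(N+p)$ in place of $w\Gamma+k$. The gain comes from the ability to concentrate measurements on a fraction $w$ of the entries.

#### 3) Monitoring strategy design

Each possible context has a state, which the server computes on arrival by replaying its past updates. The state consists of:

- a set of accepted units, leaving $m\ge1$ free slots;
- a set of candidates, of which a nonempty subset $U$ is *pending*;
- a width $\Delta$, and an interval $I_i$ for each unit.

Initially no unit is accepted, all units are pending candidates, $\Delta=2$ and $I_i=[-1,1]$. By default, the server selects the accepted units and any $m$ candidates.

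To *resolve* $i\in U$ with an estimate $\hat y$, remove $i$ from $U$. Then replace $I_i$ by the image of $[\hat y-\Delta/4,\hat y+\Delta/4]$ under the nearest-point projection onto $I_i$.

When $U$ becomes empty, halve $\Delta$ and let $\theta$ be the $m$-th largest left endpoint among the candidates. Accept the candidates whose left endpoint exceeds $\theta+\Delta$. Discard those whose left endpoint is below $\theta-\Delta$. Make all remaining candidates pending.

The *class* of a context is $(\Delta,\bar m,\bar u)$, where $\bar m$ and $\bar u$ are $m$ and $|U|$ rounded down to powers of two. Order the classes by decreasing $\bar m\Delta$, then by decreasing $\bar u$, and break remaining ties arbitrarily. Resolving a candidate never moves a context to an earlier class.

**Algorithm 1.** Let $\rho=\sqrt{M\Gamma/T}$. Process the classes in order until trial $T$. For the current class, use blocks of

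$$n=\lceil\rho T/(\bar m\Delta)\rceil+\ell^3NL^2$$

trials, and repeat the following steps.

1. Run one block by default. Let $\hat P$ be the fraction of its contexts that lie in the class. Let $\hat\mu(z)$ be the fraction that lie in the class and have $z$ pending.
2. If $\hat P<1/L$, permanently hand the contexts now in the class to the fallback rule, and go to the next class.
3. Choose a power of two $\mu_0\ge\hat P\bar u/(4NL)$ such that $G=\{z:\mu_0\le\hat\mu(z)<2\mu_0\}$ satisfies $|G|\mu_0\ge\hat P\bar u/\ell$. Set
$$w=\min\{1,\bar m/\bar u\},\qquad\delta=\Delta/12,\qquad\sigma^{-2}=\lfloor n\mu_0w/\ell^2\rfloor.$$
4. If (2) fails and $\bar u\le\bar m$, resolve all pending candidates in the class with estimate 0. If (2) fails and $\bar u>\bar m$, permanently freeze the states of the contexts now in the class. In either case, go to the next class.
5. Otherwise run screening. In every context of the class, use $\hat f$ to resolve the pending candidates whose entries lie in $G^+$.

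Each probe occupies one block. When a context of the current class arrives, its $m$ slots are filled by a uniformly random subset of its kept pending candidates. If there are fewer than $m$, all are selected, together with arbitrary other candidates. The probe returns the average of the first $1/(b\sigma^2)$ rewards of each kept entry in these trials.

The *fallback rule* is ordinary UCB, using only its own trials. An entry observed $n_z\ge1$ times has index equal to its sample mean plus $\sqrt{\ell/n_z}$. An unobserved entry has index 1. The rule selects the $M$ largest indices.

### C. Regret Analysis

**Theorem 1.** In the model of Section III-A, Algorithm 1 satisfies

$$R(T)\le C\ell^{13}\big(\sqrt{MT\Gamma}+MNL^2\big).$$

A variant that screens by unit-wise least squares satisfies the same bound with $Np$ in place of $\Gamma$.

Define

$$\kappa=\min\{p,\ K+K\sqrt{p/M}\}.$$

**Theorem 2.** Suppose $K\le p\le L$, $8M\le N$, $pM\le N^2$ and $T\ge K^2pN$. For every algorithm there is an instance of Section III-A with one-hot features on which

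$$R(T)\ge c\,e^{-C\sqrt{\ln K}}\sqrt{MNT\kappa}.$$

**Corollary 1.** Suppose $K\le p\le L\le N/M$, $8M\le N$ and $T\ge MNL^4$. The minimax regret $R^*(T)$ satisfies

$$c\,e^{-C\sqrt{\ln K}}\sqrt{MNT\kappa}\ \le\ R^*(T)\ \le\ C\ell^{13}\sqrt{MNT\kappa}.$$

Indeed, these conditions imply those of Theorem 2. They also give $\min\{\Gamma,Np\}\le2N\kappa$ and $MNL^2\le\sqrt{MNT}$. All other proofs are in the Appendix.

## IV. Examples

We report no numerical experiments. Table I lists the regimes of Corollary 1, under its assumptions and up to its factors.

**Table I. Minimax regret by monitoring capacity**

| Capacity | Regret | Value of the representation |
|---|---|---|
| $M\le K^2/p$ | $\sqrt{MNpT}$ | Same rate as unrelated units |
| $K^2/p\le M\le p$ | $(Mp)^{1/4}\sqrt{KNT}$ | Partial benefit |
| $M\ge p$ | $\sqrt{MNKT}$ | Same rate as with $Q$ known |

### A. Rank one

For $K=M=1$ and $p=L=N$, the long-horizon minimax regret is $\tilde\Theta(N^{3/4}\sqrt T)$. The bounds of [4], [5] give $N\sqrt T$, while parameter counting suggests $\sqrt{NT}$.

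A simple instance explains the square root. Divide the units into $2S$ cells, and let $p=2S^2$. In context $s\in[S]$, a unit in cell $j$ shows the basis vector $e_{(s,j)}$. Choose one good unit for each context, all in different cells. Let $q$ indicate the coordinates that these units show in their own contexts, and let $c_i$ indicate the good units. Then $\beta_i=c_iq$ rewards exactly one unit per context. A rank-one model therefore contains about $\sqrt p$ nearly independent $N$-armed problems.

### B. A shared context

Let $M=1$, and let all units share one of $p$ one-hot contexts. This is the model of [11] with Gaussian noise. Theorem 1 gives $\tilde O(K^{1/2}(N+p)^{3/4}\sqrt T+Np^2)$ without incoherence or conditioning assumptions. We do not claim optimality in this special case.

## V. Conclusions & future work

For discrete i.i.d. features and the range of Corollary 1, the effective dimension of a monitored unit is $\min\{p,K+K\sqrt{p/M}\}$, up to logarithms and $K^{o(1)}$. The value of a shared representation therefore depends on the monitoring capacity as well as on the rank.

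We do not know whether the same rate holds for $L\gg N/M$, for continuous features, or for features that are not i.i.d. It also remains open whether the rate can be attained in polynomial time, or while keeping features at the units as in [1].

## Appendix

### A. Proof of Lemma 1

Write $y=f+\xi$ and $\alpha_J=\ell sK(|J|+p)/4$. For a fixed vector $v$, the Gaussian moment generating function gives

$$\Pr\big(2\langle\xi,v\rangle_J>\tfrac14\|v\|_J^2+sr\big)\le e^{-r/8}.$$

On the entries of $J$, the class $\mathcal F$ has a sup-norm net of accuracy $(NLT)^{-2}$ and log-size at most $C\lambda K(|J|+p)$. It is obtained by discretizing $Q'$ and the vectors $c_i'$ for $i\in J$.

Apply the tail bound with $sr=\alpha_J/2$ to each net point minus $f$. Take a union bound over the net points and over the at most $N^j$ sets $J$ of each size $j$. W.h.p. we also have $\sum_z|\xi(z)|\le NL\sqrt\ell$. Since $s\ge1/T$, the discretization then costs at most $\alpha_J/2$. Hence, w.h.p., for all $J$ and all $h\in\mathcal F$,

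$$2\langle\xi,h-f\rangle_J\le\tfrac12\|h-f\|_J^2+\alpha_J,$$

or equivalently

$$\|y-h\|_J^2-\|y-f\|_J^2\ge\tfrac12\|h-f\|_J^2-\alpha_J. \tag{3}$$

Choose any $\hat f\in\mathcal F$ satisfying

$$\|y-\hat f\|_J^2\le\min_{h\in\mathcal F}\|y-h\|_J^2+\alpha_J\quad\text{for all }J.$$

By (3), $f$ is such a choice. Again by (3), every such choice satisfies $\|\hat f-f\|_J^2\le4\alpha_J$. ∎

### B. Proof of Lemma 2

Each $B(\omega_{<j})$ has at most $|G|/(2\ell^2)$ entries. Each probe has at most $k|G|^k\le e^{\ell k}$ prefixes. This proves the two size bounds.

For the covering claim, first consider one probe. Write $y-\hat f+\mathrm i\xi'=g+\zeta$. The coordinates of $\zeta$ are independent circular complex Gaussians with $\mathbb E|\zeta(z)|^2=2\sigma^2$.

*Dimension.* The map $(Q',c_1',\dots,c_N')\mapsto v^{\otimes j}$ is a vector-valued polynomial. It is homogeneous of degree $j$ in the $2Kp$ entries of $Q'$, and of degree $j$ in the $2KN$ entries of the $c_i'$. Its coefficient vectors span a space containing $\mathcal H_j$. For $j\le k$, (1) therefore gives

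$$\dim\mathcal H_j\le\binom{2Kp+j-1}{j}\binom{2KN+j-1}{j}\le\frac{(9K^2Np)^j}{(j!)^2}.$$

Using $k^j/j!\le e^k$ and (1) again, we obtain

$$j!\,\dim\mathcal H_j\le e^k(9\Gamma)^j. \tag{4}$$

*The norm of $u$.* All elements of $\mathcal H_k$ are symmetric tensors, so

$$u=\sum_{j=0}^k\binom kj\Pi_k\big(g^{\otimes(k-j)}\otimes\zeta^{\otimes j}\big).$$

We have $\mathcal H_k\subseteq(\mathbb C^G)^{\otimes(k-j)}\otimes\mathcal H_j$, as can be checked on the generators. Consequently

$$\big\|\Pi_k(g^{\otimes(k-j)}\otimes\zeta^{\otimes j})\big\|\le\|g\|^{k-j}\,\|\Pi_j\zeta^{\otimes j}\|.$$

By Wick's formula, $\mathbb E[\zeta^{\otimes j}(\zeta^{\otimes j})^*]$ equals $j!(2\sigma^2)^j$ times the projection onto the symmetric tensors. Thus

$$\mathbb E\|\Pi_j\zeta^{\otimes j}\|^2=j!\,(2\sigma^2)^j\dim\mathcal H_j.$$

Minkowski's inequality, (4) and the binomial theorem yield

$$\mathbb E\|u\|^2\le V^k,\qquad V=e\big(\|g\|+\sigma\sqrt{18\Gamma}\big)^2\le C\ell\sigma^2\Gamma. \tag{5}$$

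*The coordinates of $u$.* Let $F=\{z:|g(z)|\ge\delta\}$, and fix $\omega\in F^k$. The function

$$\phi(t)=[\Pi_k(g+t\zeta)^{\otimes k}](\omega)$$

is a polynomial in $t\in\mathbb C$. Since $g^{\otimes k}\in\mathcal H_k$, it satisfies $|\phi(0)|\ge\delta^k$. By Jensen's formula, the average of $\ln|\phi|$ over the unit circle is at least $\ln|\phi(0)|$. Multiplying $\zeta$ by a unit complex number preserves its law, so

$$\mathbb E\ln|u(\omega)|\ge k\ln\delta.$$

Combining this with (5), Jensen's inequality and (2) gives

$$\mathbb E\ln\big(|G|^k\pi(\omega)\big)\ge k\ln\frac{\delta^2|G|}{V}\ge k\ln(2e\ell^2). \tag{6}$$

*Covering.* Fix a nonempty $F'\subseteq F$. Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $F'$, independently of $\zeta$. The chain rule and the definition of $B(\omega_{<j})$ give

$$\ln\big(|G|^k\pi(\omega)\big)=\sum_{j=1}^k\ln\big(|G|\,\pi(\omega_j\mid\omega_{<j})\big)\le k\ln(2\ell^2)+\lambda\sum_{j=1}^k\mathbf 1\{\omega_j\in B(\omega_{<j})\}.$$

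By (6), some $j$ has $\Pr(\omega_j\in B(\omega_{<j}))\ge1/\lambda$. The entry $\omega_j$ is independent of the prefix and of $\zeta$. Hence the best set produced by this probe covers, in expectation, at least a fraction $1/\lambda$ of $F'$.

Apply this to the $\ell^2$ independent probes in turn, each time taking $F'$ to be the part of $F$ not yet covered. The expected number of entries left uncovered is at most $NLe^{-\ell^2/\lambda}$. Markov's inequality completes the proof. ∎

### C. Proof of Proposition 1

There are at most $\ell$ admissible rates, so the number of probes is at most $1+\ell^2+\ell$. The bound on $|G^+|$ follows from Lemma 2.

Condition on successful outcomes of Steps 1 and 2. Then $g$ and $\mathcal B$ are fixed, and some $B^*\in\mathcal B$ contains $\{z:|g(z)|\ge\delta\}$.

*Case A.* W.h.p. every noise value in the entry probe has magnitude below $\delta$. Then every flagged entry lies in $B^*$, so a valid choice exists. Every kept wrong entry is flagged, so no wrong entry outside the chosen $B$ was kept.

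If $b=1$, there is no wrong entry outside $B$. Otherwise $b\ge\delta^2/(2\ell\sigma^2)$. A fixed set of more than $(\ell^3k+\ell)/b$ entries is missed entirely with probability at most $e^{-\ell^3k-\ell}$. A union bound over $\mathcal B$ shows that, w.h.p., at most $4\ell^4k\sigma^2/\delta^2$ wrong entries lie outside $B$.

*Case B.* Here (2) gives $\ell^4\Gamma<\ell wNL$. By (1),

$$w\Gamma\ge\Gamma^2/(NL)\ge K^2p. \tag{7}$$

By Lemma 1, w.h.p., for all $b$ and all $J\subseteq U_b$, the units in $J$ have at most $b\tau(|J|+p)$ entries with $|\hat f_b-f|\ge\delta$. Every $b$-flagged entry outside $B^*$ is of this kind. Hence $B^*$ is a valid choice.

For $B\in\mathcal B$, let $e_i(B)$ count the wrong entries of unit $i$ outside $B$. A kept wrong entry is either $b$-flagged or has $|\hat f_b-f|\ge\delta$. The chosen $B$ therefore satisfies

$$\sum_{i\in J}e_i(B)\le2b\tau(|J|+p)\qquad(J\subseteq U_b). \tag{8}$$

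Let $J_b(B)=\{i:e_i(B)>4b\tau\}$. Applying (8) to $J_b(B)\cap U_b$ shows that this intersection has at most $p$ units.

Each set $J_b(B)$, for $B\in\mathcal B$, was fixed before $U_b$ was drawn. The Chernoff bound and a union bound over $\mathcal B$ therefore give, w.h.p. for the chosen $B$,

$$|J_b(B)|\le8(p+\ell^3k+\ell)/b.$$

We now sum $e_i(B)$ over three groups of units.

- Units with $e_i(B)\le4w\tau$ contribute at most $4w\tau N$.
- For each admissible $b<1$, units with $4b\tau<e_i(B)\le8b\tau$ contribute at most $C\tau(p+\ell^3k)$.
- Units with $e_i(B)>4\tau$ contribute at most $4\tau p$, by (8) with $b=1$.

Since $k\le Kp$, the total is at most $C\ell^5(\sigma^2/\delta^2)(wKN+K^2p)$. By (7), this is at most $\ell^6(\sigma^2/\delta^2)w\Gamma$. ∎

### D. Proof of Theorem 1

*Regret of a state.* We claim that the following invariant holds. For any values $v_i\in I_i$, some top-$M$ set consists of the accepted units and $m$ candidates, and any two candidate values differ by at most $3\Delta$.

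The invariant holds initially and is preserved when intervals shrink. Just after $\Delta$ is halved, all candidate intervals have length at most $\Delta$. The $m$-th largest candidate value thus lies in $[\theta,\theta+\Delta]$. Newly accepted values lie above this range, and discarded values lie below it. The remaining values lie in $[\theta-\Delta,\theta+2\Delta]$. At most $m-1$ units are newly accepted, and at least $m$ candidates are not discarded. This proves the claim.

Define the *distortion* of a context $X$ by

$$D(X)=\sum_i\operatorname{dist}\big(f(i,x_i),I_i\big).$$

Take $v_i$ to be the point of $I_i$ nearest to $f(i,x_i)$. The invariant shows that selecting the accepted units and any $m$ candidates has regret at most

$$3m\Delta+D(X). \tag{9}$$

Initially $D=0$. Resolving a candidate increases $D$ by at most $\Delta$. It leaves $D$ unchanged if the estimate is within $\Delta/4=3\delta$ of the truth.

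*Frequencies.* Let $P$ and $\mu(z)$ be the true probabilities estimated in line 1. In line 3 we have $\sum_z\hat\mu(z)\ge\hat P\bar u$. Entries with $\hat\mu(z)<\hat P\bar u/(2NL)$ contribute at most $\hat P\bar u/2$. The others occupy at most $C\lambda$ dyadic ranges, so the required $\mu_0$ exists.

Since $w\bar u=\min\{\bar m,\bar u\}\ge1$ and $\hat P\ge1/L$, we have $n\mu_0w\ge\ell^3/4$. Hence

$$n\mu_0w/(2\ell^2)\le\sigma^{-2}\le n\mu_0w/\ell^2.$$

Line 3 is reached only if $n\le T$, so $\sigma^2\le1$ and $w\sigma^2\ge1/T$, as required.

W.h.p. each empirical frequency $\hat q$ of an event of probability $q$ satisfies $q/2-\ell/n\le\hat q\le3q/2+\ell/n$. It follows that $P\le3/L$ when line 2 hands the class over. When line 3 is reached,

$$1/(2L)\le P\le3\hat P,\qquad \mu_0/2\le\mu(z)\le5\mu_0\quad(z\in G). \tag{10}$$

*Probes.* The pending candidates of a context belong to distinct units. Under either type of probe, they are therefore kept independently. The expected number kept is at most $2b\bar u$, and $b\bar u\ge1$. W.h.p. no trial in the block has more than $\ell b\bar u$ kept pending candidates. Each of them is then monitored with probability at least $w/(\ell b)$.

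W.h.p. each entry of $G$ is pending in at least $n\mu_0/4$ trials of the class. A further Chernoff bound shows that each kept entry is monitored at least

$$n\mu_0w/(8\ell b)\ge1/(b\sigma^2)$$

times. These selections do not depend on the rewards in the block. The returned averages can thus be coupled with an ideal probe so that they agree w.h.p.

*Number of blocks.* If $\bar m\Delta\le\rho$, the first block of the class exhausts the horizon. Since $\rho/M\ge T^{-1/2}$, at most $\ell^3$ classes are started.

Within a class, let $\Phi=\sum_z\mu(z)$. No context enters the class while it is being processed. By (10), $\Phi\le6\bar u\hat P$, and each screening reduces $\Phi$ by at least

$$|G|\mu_0/4\ge\Phi/(24\ell).$$

Initially $\Phi\le N$, and screening occurs only while $\Phi\ge1/(2L)$. Each class therefore has at most $\ell^2$ screenings. In total there are at most $\ell^5$ screenings and $C\ell^7$ blocks.

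*Summing the regret.* States are fixed during each block, and contexts are i.i.d. Consider the blocks that start before any high-probability event has failed. All other blocks contribute at most 1 to the expected regret when $C_0$ is large. There are four contributions.

(a) A context that is neither frozen nor handed over lies in the current class or a later one. The first term of (9) is then at most $6\bar m\Delta$. Over all blocks this contributes at most

$$C\ell^7(\rho T+\ell^3MNL^2).$$

(b) By Proposition 1 and (10), one screening increases $\mathbb E_XD(X)$ by at most

$$5\mu_0\Delta\cdot\ell^6\frac{\sigma^2}{\delta^2}(w\Gamma+k)\le C\ell^8\,\frac{\Gamma+k/w}{n\Delta}\le C\ell^8\,\frac{\bar m\Gamma+Nk}{\rho T}\le C\ell^8\rho.$$

Here we used $1/w\le N/\bar m$, $n\Delta\ge\rho T/\bar m$ and (1). Over all screenings and trials, the contribution is at most $C\ell^{13}\rho T$.

(c) If (2) fails, the choices in line 3 and (10) imply

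$$P\min\{\bar m,\bar u\}\Delta\le C\ell^7\Gamma/(n\Delta)\le C\ell^7\rho.$$

When $\bar u\le\bar m$, line 4 increases $\mathbb E_XD(X)$ by at most $2P\bar u\Delta$. When $\bar u>\bar m$, the frozen contexts contribute at most $6P\bar m\Delta$ per trial to the first term of (9). Over all classes and trials, the contribution is at most $C\ell^{10}\rho T$.

(d) The contexts handed over have total probability at most $3\ell^3/L$. W.h.p. all UCB indices are optimistic, and each selected entry contributes at most $2\sqrt{\ell/\max\{1,n_z\}}$ to the regret. By the Cauchy–Schwarz inequality, $T'$ fallback trials cost at most $C\sqrt{\ell NLMT'}$. Jensen's inequality bounds the expectation by

$$C\ell^2\sqrt{MNT}\le C\ell^2\rho T.$$

Adding these terms and using $\rho T=\sqrt{MT\Gamma}$ proves the first claim.

*The variant.* Replace $\Gamma$ by $Np$ in Algorithm 1 and in (2). To screen, take one full probe and fit each unit by ordinary least squares. The leverage scores sum to at most $Np$. Let $G^+$ consist of the entries with leverage at most $2Np/|G|$, so that $|G^+|\ge|G|/2$.

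By (2), each fitted value in $G^+$ has a centered Gaussian error of variance at most $2\delta^2/\ell^4$. W.h.p. none is wrong. Contribution (b) vanishes, and the rest of the proof is unchanged. ∎

### E. Proof of Theorem 2

Suppose there are $S$ equally likely contexts, each with $M$ slots. A *marking* assigns a unit to each slot, using distinct units within each context. A unit has mean reward $\varepsilon$ in the contexts where it is marked, and 0 in the others.

Call a nonempty family of markings *flexible* if, in every member, every slot can be filled in at least $N/2$ ways without changing the other slots or leaving the family.

**Lemma 3.** Suppose $8M\le N$, $T\ge S$ and $\varepsilon=\sqrt{SN/(8MT)}$. Under the uniform prior on a flexible family, every algorithm has expected regret at least $\varepsilon MT/4$.

*Proof.* Fix a slot of context $s$. Condition on all other slots and on the context sequence. The unit in this slot is then uniform on a set of at least $N/2$ units. Let $T_s$ count the occurrences of $s$, and let $Y_i$ count the selections of unit $i$ in them.

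Write $\mathbb E_i$ for the experiment with $i$ in the slot, and $\mathbb E_0$ for the experiment with the slot empty. The divergence from the latter to the former is $\varepsilon^2\mathbb E_0Y_i/2$. By Pinsker's inequality,

$$\mathbb E_iY_i\le\mathbb E_0Y_i+\tfrac\varepsilon2T_s\sqrt{\mathbb E_0Y_i}.$$

Since $\sum_iY_i=MT_s$, the average over possible $i$ is at most

$$T_s/4+\tfrac\varepsilon2T_s^{3/2}\sqrt{2M/N}.$$

For $T\ge S$ we have $\mathbb ET_s^{3/2}\le(\mathbb ET_s^2)^{3/4}\le2(T/S)^{3/2}$. The unit in the slot is therefore selected at most $3T/(4S)$ times in context $s$, in expectation. Each slot contributes at least $\varepsilon T/(4S)$ to the regret, and there are $SM$ slots. ∎

Lemma 3 gives regret at least $c\sqrt{MNTS}$. We realize flexible families by rank-$K$ models in two ways. Both use $S\le p$, so the assumption on $T$ gives $T\ge S$ and $K\varepsilon\le1$.

*First construction: $S=K$.* In context $s\in[K]$, every unit shows $e_s$. Set

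$$\beta_i=\varepsilon\sum_{s:\ i\text{ is marked in }s}e_s.$$

This model has rank at most $K$. The family of all markings is flexible. Since $\kappa\le5K$ when $p<16M$, this proves the theorem in that case.

*Second construction: $p\ge16M$.* Put

$$s_0=\big\lfloor\sqrt{p/(16M)}\big\rfloor,\qquad h=\min\{\lceil K/2\rceil,\,4Ms_0\},\qquad r=\lceil4Ms_0/h\rceil.$$

Then $4Ms_0\le hr\le8Ms_0$. By Behrend's theorem [19], there is a set $\mathcal D\subseteq[h]$ with $|\mathcal D|\ge he^{-C\sqrt{\ln h}}$ in which $d'+d''=2d$ forces $d=d'=d''$.

Divide the units as evenly as possible into cells $(a,j)\in[h]\times[r]$. Label $2hs_0r\le p$ of the feature coordinates by $[2h]\times[s_0]\times[r]$. The contexts are the pairs $(d,s)\in\mathcal D\times[s_0]$. In context $(d,s)$, a unit in cell $(a,j)$ shows

$$e_{(a+d,\,s,\,j)}.$$

Consider the markings in which, for each $d$, the $Ms_0$ slots of the contexts $(d,\cdot)$ use distinct cells. For any one slot, the other slots exclude at most

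$$Ms_0\Big(\frac N{hr}+1\Big)\le\frac N4+Ms_0\le\frac N2$$

units, because $4Ms_0\le\sqrt{pM}\le N$. The family is therefore nonempty and flexible.

Write a mark as $(d,s,i)$. If $i$ lies in cell $(a,j)$, give the mark the *color* $a-d$. There are at most $2h-1\le K$ colors. For each color $\chi$, define

$$q_\chi=\sum_{\text{marks of color }\chi}e_{(a+d,s,j)},\qquad c_{i\chi}=\varepsilon\cdot\#\{\text{marks of color }\chi\text{ on unit }i\}.$$

Set $\beta_i=\sum_\chi c_{i\chi}q_\chi$. This model has rank at most $K$.

Consider a unit $i'$ in cell $(a',j')$ and a context $(d'',s'')$. Its mean reward is $\varepsilon$ times the number of pairs of marks $(d,s,i)$ and $(d',s',i')$ such that

$$a-d=a'-d',\qquad(a+d,s,j)=(a'+d'',s'',j'),$$

where $(a,j)$ is the cell of $i$. These equations imply $2d=d'+d''$. Hence $d=d'=d''$ and $(a,j)=(a',j')$. Two marks with the same $d$ and the same cell coincide, so both marks equal $(d'',s'',i')$. The mean reward is thus $\varepsilon$ if this mark is present, and 0 otherwise.

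A color together with a coordinate determines $d$ and the cell. So does a color together with a unit. Each $q_\chi$ therefore has coordinates in $\{0,1\}$, and $c_{i\chi}\in\{0,\varepsilon\}$. It follows that $\|\beta_i\|_\infty\le K\varepsilon\le1$. The features are one-hot and take at most $p\le L$ values, so the instance belongs to the model.

Finally,

$$S=|\mathcal D|s_0\ge c\,e^{-C\sqrt{\ln K}}\min\{K\sqrt{p/M},\,p\}.$$

Taking the better of the two constructions proves Theorem 2. ∎

## References

[1] T. Kosolwattana, H. Wang, R. Al Kontar, and Y. Lin, "FCOM: A federated collaborative online monitoring framework via representation learning," arXiv:2405.20504, 2024.

[2] T. Kosolwattana, H. Wang, and Y. Lin, "Online modeling and monitoring for dependent dynamic processes under resource constraints," arXiv:2307.14208, 2023.

[3] Y. Lin, S. Liu, and S. Huang, "Selective sensing of a heterogeneous population of units with dynamic health conditions," *IISE Transactions*, 2018.

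[4] W. Chu, L. Li, L. Reyzin, and R. Schapire, "Contextual bandits with linear payoff functions," *AISTATS*, 2011.

[5] D. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

[6] J. Yang, W. Hu, J. D. Lee, and S. S. Du, "Impact of representation learning in linear bandits," *ICLR*, 2021.

[7] J. Lin and S. Moothedath, "RepUCB: Representation learning-based UCB for heterogeneous multi-task linear bandits," arXiv:2604.00531, 2026.

[8] A. Tirinzoni, M. Pirotta, and A. Lazaric, "On the complexity of representation learning in contextual linear bandits," arXiv:2212.09429, 2022.

[9] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári, "Context-lumpable stochastic bandits," *NeurIPS*, 2023.

[10] C. Lu and Z. Zhang, "Optimal online regret for context-lumpable bandits," arXiv:2610.18258, 2026.

[11] Y. Jedra, W. Réveillard, S. Stojanovic, and A. Proutiere, "Low-rank bandits via tight two-to-infinity singular subspace recovery," *ICML*, 2024.

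[12] J. Balogh, R. Morris, and W. Samotij, "The method of hypergraph containers," *Proc. ICM*, 2018.

[13] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170, 2026.

[14] A. Sayedi, M. Zadimoghaddam, and A. Blum, "Trading off mistakes and don't-know predictions," *NeurIPS*, 2010.

[15] L. Rónyai, L. Babai, and M. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, 2001.

[16] D. Kunisky, A. Wein, and A. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Occam's razor," *Inform. Process. Lett.*, 1987.

[18] S. Bubeck, T. Wang, and N. Viswanathan, "Multiple identifications in multi-armed bandits," *ICML*, 2013.

[19] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, 1946.

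[20] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai* 18, 1978.

[21] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *J. Symbolic Comput.*, 1990.

[22] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.
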